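\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\title{Penalty limits of terminally constrained flow-based models\\ by an exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two limit theorems of Gao, Li and Li for the optimal control of a pre-trained flow with a terminal constraint. These theorems say that expensive control restores the reference distribution, and that cheap control produces an approximate Wasserstein projection onto the constraint manifold. The original proof passes through a continuity equation in a moving frame and the Benamou--Brenier theorem. We replace both by an exchange on a single trajectory: a control that is too long can be redirected to reach the manifold while becoming smaller at every instant. The weight schedule plays no part in this exchange, so the projection constant improves from $\kappa^2\overline\lambda/\underline\lambda$ to $\kappa^2$. An example shows that $\kappa^2$ is optimal.
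\end{abstract}

\noindent\textbf{Keywords:} Optimal control $\cdot$ Flow-based models $\cdot$ Penalty limits $\cdot$ Wasserstein projection

\noindent\textbf{MSC:} 34H05 $\cdot$ 49Q22 $\cdot$ 68T07

\section{Introduction}

Samples from a generative model are often useful in scientific work only if they obey a \emph{constraint}, such as a discretized differential equation or a conservation law. A flow-based model~\cite{lipman} draws a point from a source distribution $\rho_0$ and moves it along a learned velocity field $b^\star$ for unit time. The resulting distribution $\bar\rho_1$ need not respect the constraint. One remedy is to correct the velocity during sampling, which raises the question of how far the correction moves the distribution.

Gao, Li and Li~\cite{gll} study this question through the control problem
\begin{equation}\label{eq:problem}
\min_a\ \E\Bigl[H(X_1)+\int_0^1\frac{\lambda_t}{2}|a_t|^2\dd t\Bigr],
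\qquad \dot X_t=b^\star(X_t,t)+a_t,\quad X_0\sim\rho_0,
\end{equation}
where $H\ge0$ vanishes exactly on the constraint manifold $\M$. Their main results describe its two extremes. As the weight $\lambda$ grows, the optimal dynamics return to the reference flow~\cite[Theorem~1]{gll}. As the weight is scaled to zero, every limit of the terminal laws is supported on $\M$, and its squared Wasserstein distance from $\bar\rho_1$ is within a factor $\kappa^2\overline\lambda/\underline\lambda$ of the least possible~\cite[Theorem~2]{gll}. Here $\underline\lambda$ and $\overline\lambda$ are the extreme values of the weight, and $\kappa=L^2$, where $L$ is a Lipschitz constant of the reference flow maps. We have two aims.

\textbf{The first aim is to prove both theorems by looking at one trajectory at a time.} Let $\bar X_1$ be the uncontrolled endpoint, and call $\ell=\int_0^1|a_t|\dd t$ the length of the control. If $\ell>L\dist(\bar X_1,\M)$, we steer the predicted endpoint straight to $\M$ at a speed proportional to $|a_t|$. This removes the terminal cost and reduces the magnitude of the control, so $a$ was not optimal. A control of length $\ell$ displaces the trajectory by at most $L\ell$. Optimal trajectories therefore satisfy
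\[
|X_1-\bar X_1|\le\kappa\dist(\bar X_1,\M),
\]
and the projection estimate follows by squaring and averaging.

\textbf{The second aim is to show that the resulting statements are sharp.} The argument gives the constant $\kappa^2$, and no smaller one is valid. We also show that one assertion of the large penalty theorem needs the condition $\int H\dd\bar\rho_1<\infty$, which its original proof uses tacitly. The proofs of the theorems do not depend on these examples.

\subsection{Related Work}

The closest work is~\cite{gll}, which contains the only earlier proof known to us. That proof works with curves of measures. It derives a continuity equation and an energy identity in a frame moving with the reference flow (Proposition~3 there). It then applies the Benamou--Brenier theorem~\cite{bb} and realizes a Wasserstein geodesic by a control, in order to bound the cost of reaching an arbitrary law from both sides (Proposition~4 there). The projection constant is the quotient of these two bounds. We need none of these steps. From~\cite{gll} we keep the comparison with the zero control and the final passage to the limit by lower semicontinuity. We also borrow the terminal co-moving frame, which is used there to design algorithms.

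Following a perturbed trajectory through the unperturbed flow is the idea behind the Alekseev--Gr\"obner formula~\cite{alekseev}, and our Lemma~\ref{lem:steer} rests on a Lipschitz form of it. Huang et al.~\cite[Lemma~C.5]{huang} use this device for guided flows. Lin, Egerstedt and Pasqualetti~\cite[Theorem~3.5]{lin} bound the Wasserstein deviation of a guided flow by the size of the guidance. Measuring time by the accumulated length of a control is familiar from impulsive control~\cite{br}, and comparing a penalized minimizer with a feasible point is the usual analysis of penalty methods~\cite[Chapter~17]{nw}. Our contribution is the exchange in Proposition~\ref{prop:exchange} and the sharp constant it yields.

Control problems like~\eqref{eq:problem} also underlie OC-Flow~\cite{wang} and, with hard constraints, ConicFlow~\cite{khalafi}. Mammadov et al.~\cite{mammadov} relate them to optimal transport with prior dynamics~\cite{cgp} and observe that they decouple over particles, a property we use as well. The mean squared distance to $\M$, which appears in our proof, is the normal error in the study of training-time penalties by Kunkel, Gonz\'alez-Sanz and Langer~\cite{kunkel}.

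\subsection{Organization}

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} first states all the results and then proves them, one per subsection.

\section{Background and preliminaries}\label{sec:background}

This section records two standard facts about weak convergence, followed by the hypotheses and the control problem of~\cite{gll}.

\subsection{Notations and the Wasserstein distance}

We write $|\cdot|$ for the Euclidean norm, $\Rightarrow$ for weak convergence, and $\cP_2(\R^d)$ for the probability measures with finite second moment. The quantity $W_2^2(\rho,\mu)$ is the infimum of $\E|Y-Z|^2$ over random pairs with $Y\sim\rho$ and $Z\sim\mu$. If $\mu_n\Rightarrow\mu$, then for every continuous $f\ge0$ and every $\rho\in\cP_2(\R^d)$,
\begin{equation}\label{eq:lsc}
\int f\dd\mu\le\liminf_n\int f\dd\mu_n,
\qquad
W_2(\rho,\mu)\le\liminf_n W_2(\rho,\mu_n).
\end{equation}
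See~\cite[Chapters~4 and~6]{villani}. The original proof uses both facts too.

\subsection{The reference flow and the terminal constraint}

\begin{assumption}[Reference flow]\label{ass:flow}
The field $b^\star\colon\R^d\times[0,1]\to\R^d$ is continuous, and Lipschitz in space with a constant independent of time. Its flow $\Phi_{s\to t}$ satisfies, for constants $0<c_-\le c_+<\infty$,
\[
c_-|v|\le|D\Phi_{0\to t}(x)v|\le c_+|v|\qquad(x,v\in\R^d,\ t\in[0,1]).
\]
\end{assumption}

Set $L=c_+/c_-$ and $\kappa=L^2$. By the mean value inequality, $\Phi_{0\to t}$ is $c_+$-Lipschitz and its inverse is $c_-^{-1}$-Lipschitz. Since $\Phi_{s\to t}=\Phi_{0\to t}\circ\Phi_{0\to s}^{-1}$, we have
\begin{equation}\label{eq:lip}
L^{-1}|x-y|\le|\Phi_{s\to t}(x)-\Phi_{s\to t}(y)|\le L|x-y|\qquad(s,t\in[0,1]).
\end{equation}
As $b^\star$ is locally bounded, $\Phi_{s\to t}(x)$ is also locally Lipschitz in $(s,t,x)$ jointly.

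\begin{assumption}[Source and constraint]\label{ass:constraint}
The source $\rho_0$ lies in $\cP_2(\R^d)$. The terminal cost $H\colon\R^d\to[0,\infty)$ is continuous, and $\M=\{H=0\}$ is nonempty.
\end{assumption}

This covers the setting of~\cite{gll}, which works in $\cP_2(\R^d)$ with $H=\frac12|h|^2$ for a $C^2$ map $h$ having $0$ as a regular value. We write $\cP_\M$ for the measures in $\cP_2(\R^d)$ supported on $\M$. Both assumptions are in force throughout.

\subsection{The control problem}

A \emph{weight schedule} is a continuous function $\lambda\colon[0,1]\to(0,\infty)$. Its minimum is $\underline\lambda$ and its maximum is $\overline\lambda$. We regard functions of the initial point $x$ as random variables on $(\R^d,\rho_0)$, and usually suppress $x$.

\begin{definition}[Controls and costs]\label{def:control}
An admissible control is a Borel map $(x,t)\mapsto a_t(x)\in\R^d$ that is essentially bounded in $t$ for each $x$. Its trajectory is the unique Lipschitz solution of $\dot X_t=b^\star(X_t,t)+a_t$ with $X_0=x$. Its length, energy and cost are
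\[
\ell(a)=\int_0^1|a_t|\dd t,\qquad
\cE(a)=\int_0^1\frac{\lambda_t}{2}|a_t|^2\dd t,\qquad
\cC(a)=H(X_1)+\cE(a).
\]
The control is optimal if it minimizes $\E\,\cC(a)$.
\end{definition}

The law of $X_t$ is $\rho_t$. The reference trajectory is $\bar X_t=\Phi_{0\to t}(x)$, and its law $\bar\rho_t$ lies in $\cP_2(\R^d)$ by~\eqref{eq:lip}.

\begin{remark}[Feedback controls]
Definition~\ref{def:control} is \cite[Definitions~1 and~2]{gll} with the dependence on the initial point written out. The optimal control in~\cite{gll} is a feedback law that attains the value function, that is, the least cost from each initial point. Evaluated along its trajectories, it is optimal in the sense above. As in~\cite{gll}, the theorems concern given optimal controls.
\end{remark}

\section{An exchange argument for the penalty limits}\label{sec:main}

We first relate the length of a control to the displacement it causes. The useful feature of the next lemma is that the timing $m$ of the steering is ours to choose. It is proved in Section~\ref{sub:steer}.

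\begin{lemma}[Displacement and steering]\label{lem:steer}
\leavevmode
\begin{enumerate}
\item Every admissible control satisfies $\sup_t|X_t-\bar X_t|\le L\,\ell(a)$.
\item Let $z\in\R^d$. Let $m_t(x)$ be Borel and, for each $x$, an essentially bounded probability density in $t\in[0,1]$. Then there is an admissible control $a^{z,m}$ whose trajectories end at $z$ and which satisfies
\[
|a^{z,m}_t|\le L\,|z-\bar X_1|\,m_t\qquad\text{for almost every }t.
\]
\end{enumerate}
\end{lemma}

We then test an optimal control against three competitors: steering at constant speed, doing nothing, and steering with the timing of the optimal control itself. This is done in Section~\ref{sub:exchange}.

\begin{proposition}[Exchange of controls]\label{prop:exchange}
Every optimal control $a$ satisfies
\begin{align}
\E\,\cC(a)&\le\tfrac12\kappa\overline\lambda\;\E|z-\bar X_1|^2&&\text{for every }z\in\M,\label{eq:finite}\\
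\cC(a)&\le H(\bar X_1)&&\text{almost surely},\label{eq:zero}\\
\sup_t|X_t-\bar X_t|&\le\kappa\dist(\bar X_1,\M)&&\text{almost surely}.\label{eq:key}
\end{align}
\end{proposition}

The two theorems follow by taking limits, in Sections~\ref{sub:large} and~\ref{sub:small}. They carry the same numbers as in~\cite{gll}.

\begin{theorem}[Large penalty limit]\label{thm:large}
Let $\lambda^k$ be weight schedules with $\underline\lambda^k\to\infty$. Let $a^k$ be optimal for $\lambda^k$, with marginal laws $\rho^k_t$, and put $\bar H=\int H\dd\bar\rho_1\in[0,\infty]$. With costs computed using $\lambda^k$, the following hold as $k\to\infty$.
\begin{enumerate}
\item Energy: if $\bar H<\infty$, then $\E\,\cE(a^k)\to0$.
\item Flow: $\sup_tW_2(\rho^k_t,\bar\rho_t)\to0$, and $\rho^k_t\Rightarrow\bar\rho_t$ for every $t\in[0,1]$.
\item Cost: $\E\,\cC(a^k)\to\bar H$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Small penalty limit]\label{thm:small}
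Let $\lambda$ be a weight schedule, and let $a^\varepsilon$ be optimal for $\varepsilon\lambda$, with terminal law $\rho_1^\varepsilon$. Every weak limit point $\nu^\star$ of $\rho_1^\varepsilon$ as $\varepsilon\to0$ has the following properties.
\begin{enumerate}
\item Concentration: $\nu^\star\in\cP_\M$.
\item Selection:
\begin{equation}\label{eq:selection}
\inf_{\mu\in\cP_\M}W_2^2(\bar\rho_1,\mu)\le W_2^2(\bar\rho_1,\nu^\star)\le\kappa^2\inf_{\mu\in\cP_\M}W_2^2(\bar\rho_1,\mu).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statements]
Since $\overline\lambda/\underline\lambda\ge1$, Theorem~\ref{thm:small} implies~\cite[Theorem~2]{gll}. The hypothesis made there, that $\M$ can be reached with finite energy, holds automatically by Lemma~\ref{lem:steer}. When $\kappa=1$ we obtain an exact Wasserstein projection for every schedule. The condition $\bar H<\infty$ is not written in~\cite[Theorem~1]{gll}, but the proof there treats $\bar H$ as a finite constant. We use this condition only for the energy assertion.
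\end{remark}

The last result, proved in Section~\ref{sub:sharp}, shows that the constant and the finiteness condition are both needed.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item For each $\kappa>1$, Theorem~\ref{thm:small} is false with any constant smaller than $\kappa^2$ in~\eqref{eq:selection}.
\item The energy assertion of Theorem~\ref{thm:large} can fail when $\bar H=\infty$.
\end{enumerate}
\end{proposition}

\subsection{Displacement and steering}\label{sub:steer}

Seen from a frame that moves with the reference flow, a trajectory has speed $|a_t|$ up to a factor $L$. Both parts of the lemma come from this observation.

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Fix $x$ and $\tau\in[0,1]$, and consider two paths related by $X_t=\Phi_{\tau\to t}(Y_t)$. If one is Lipschitz, so is the other. In that case put $a_t=\dot X_t-b^\star(X_t,t)$. At any time $t$ where both paths are differentiable,
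\[
\Phi_{\tau\to t+\delta}(Y_{t+\delta})-\Phi_{\tau\to t+\delta}(Y_t)
=X_{t+\delta}-\Phi_{t\to t+\delta}(X_t)=\delta a_t+o(\delta).
\]
Apply~\eqref{eq:lip} to the left side, divide by $\delta$ and let $\delta\downarrow0$. This gives
\begin{equation}\label{eq:speed}
L^{-1}|\dot Y_t|\le|a_t|\le L|\dot Y_t|\qquad\text{for almost every }t.
\end{equation}

For part~1, let $X$ be the controlled trajectory. Then $Y_0=\bar X_\tau$ and $Y_\tau=X_\tau$, so $|X_\tau-\bar X_\tau|\le\int_0^\tau|\dot Y_t|\dd t\le L\,\ell(a)$.

For part~2, take $\tau=1$ and $Y_t=\bar X_1+(z-\bar X_1)\int_0^tm_s\dd s$. Then $X_0=x$ and $X_1=z$. Let $a^{z,m}_t=\dot X_t-b^\star(X_t,t)$ where the derivative exists, and $0$ elsewhere. This map is Borel in $(x,t)$, and~\eqref{eq:speed} gives the required bound.
\end{proof}

\subsection{Exchange of controls}\label{sub:exchange}

The third comparison below is the heart of the proof.

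\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
Fix $z\in\M$, so that the controls $a^{z,m}$ pay no terminal cost. Comparing $a$ with $a^{z,m}$ for $m\equiv1$ gives~\eqref{eq:finite}. In particular $\E\,\cC(a)<\infty$. Hence each admissible $a'$ satisfies
\begin{equation}\label{eq:pointwise}
\cC(a)\le\cC(a')\qquad\text{almost surely},
\end{equation}
for otherwise switching to $a'$ at the initial points where it is cheaper would lower the expected cost. Taking $a'=0$ gives~\eqref{eq:zero}.

Now take $a'=a^{z,m}$ with $m_t=|a_t|/\ell(a)$, or with $m\equiv1$ where $\ell(a)=0$. On the event $\{\ell(a)>L|z-\bar X_1|\}$ we have $\cE(a)>0$ and, for almost every $t$,
\[
|a'_t|\le\theta\,|a_t|,\qquad\text{where}\quad\theta=\frac{L|z-\bar X_1|}{\ell(a)}<1.
\]
On this event $\cC(a')=\cE(a')\le\theta^2\cE(a)<\cC(a)$, so the event is null by~\eqref{eq:pointwise}. Letting $z$ run through a countable dense subset of $\M$, we find that $\ell(a)\le L\dist(\bar X_1,\M)$ almost surely. Part~1 of Lemma~\ref{lem:steer} turns this into~\eqref{eq:key}.
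\end{proof}

\subsection{Large penalty limit}\label{sub:large}

Here the trajectories converge almost surely, and it remains to take expectations.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By the Cauchy--Schwarz inequality and~\eqref{eq:zero}, almost surely and for all $k$,
\begin{equation}\label{eq:squeeze}
\tfrac12\underline\lambda^k\,\ell(a^k)^2\le\cE(a^k)\le H(\bar X_1)-H(X_1^k)\le H(\bar X_1).
\end{equation}
Thus $\ell(a^k)\to0$, and Lemma~\ref{lem:steer} gives $\sup_t|X^k_t-\bar X_t|\to0$ almost surely. In particular $\rho_t^k\Rightarrow\bar\rho_t$. The right side of~\eqref{eq:key} is square integrable, so dominated convergence yields
\[
\sup_tW_2^2(\rho_t^k,\bar\rho_t)\le\E\sup_t|X^k_t-\bar X_t|^2\to0.
\]
This proves assertion~2. Since $H$ is continuous, \eqref{eq:squeeze} now shows that $\cE(a^k)\to0$ and $\cC(a^k)\to H(\bar X_1)$ almost surely. Both sequences lie between $0$ and $H(\bar X_1)$. Assertion~1 follows by dominated convergence, and assertion~3 by Fatou's lemma.
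\end{proof}

\subsection{Small penalty limit}\label{sub:small}

The upper bound in~\eqref{eq:selection} already holds before the limit is taken.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\mu\in\cP_\M$. Any pair $Y\sim\bar\rho_1$, $Z\sim\mu$ satisfies $\dist(Y,\M)\le|Y-Z|$ almost surely. Together with~\eqref{eq:key}, this gives for every $\varepsilon>0$
\begin{equation}\label{eq:chain}
W_2^2(\bar\rho_1,\rho_1^\varepsilon)\le\E|X_1^\varepsilon-\bar X_1|^2\le\kappa^2\,\E\dist(\bar X_1,\M)^2\le\kappa^2\,W_2^2(\bar\rho_1,\mu).
\end{equation}
In particular the second moments of $\rho_1^\varepsilon$ are bounded. Moreover $\int H\dd\rho_1^\varepsilon=O(\varepsilon)$ by~\eqref{eq:finite}. Apply~\eqref{eq:lsc} along a sequence $\varepsilon\to0$ with $\rho_1^\varepsilon\Rightarrow\nu^\star$. It shows that $\nu^\star$ has a finite second moment and that $\int H\dd\nu^\star=0$. Hence $\nu^\star\in\cP_\M$, which also gives the lower bound in~\eqref{eq:selection}. The upper bound follows from~\eqref{eq:lsc} and~\eqref{eq:chain} on taking the infimum over $\mu$.
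\end{proof}

\subsection{Sharpness}\label{sub:sharp}

Both examples satisfy all the stated assumptions of~\cite{gll}. In the first, the flow makes one direction so cheap that the optimal control prefers a feasible point almost $\kappa$ times as far away as the nearest one.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\textbf{1. The constant.} Let $d=2$, $\lambda\equiv1$ and $c=\frac14\log\kappa$. For small $\delta>0$, choose a smooth $\varphi\colon[0,1]\to[-c,c]$ with $\varphi(0)=0$, $\varphi(1)=c$ and $\varphi=-c$ on $[\delta,1-\delta]$. Put $b^\star(x,t)=\dot\varphi(t)(x_1,-x_2)$. Then $\Phi_{0\to t}=\Diag(e^{\varphi(t)},e^{-\varphi(t)})$, so $c_\pm=e^{\pm c}$ and $(c_+/c_-)^2=\kappa$. The endpoint is
\[
X_1=\bar X_1+\int_0^1A_ta_t\dd t,\qquad A_t=\Diag\bigl(e^{c-\varphi(t)},e^{\varphi(t)-c}\bigr).
\]
Let $G=\int_0^1A_t^2\dd t$ and $Q(v)=v^\top G^{-1}v$. By Cauchy--Schwarz in each coordinate, the least energy producing a displacement $v$ under the schedule $\varepsilon\lambda$ is $\frac\varepsilon2Q(v)$. It is attained by $a_t=A_tG^{-1}v$.

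Fix $1<R<\kappa$, and let $H=\frac12|h|^2$ with $h(x)=(x_1/R+x_2-1,\ x_1x_2)$. Then $\M$ consists of $p=(R,0)$ and $q=(0,1)$, and $\det Dh=\pm1$ at these points. As $\delta\to0$ we have $G\to\Diag(\kappa,\kappa^{-1})$, so $Q(p)\to R^2/\kappa$ and $Q(q)\to\kappa$. Fix $\delta$ with $Q(p)<Q(q)$. For all small $\eta>0$,
\[
Q(p-y)<Q(q-y)\qquad\text{whenever }|y|\le\eta.
\]
Choose $\rho_0$ so that $\bar\rho_1$ is uniform on this disc.

Let $z_\varepsilon$ be the lexicographically smallest minimizer of $H(z)+\frac\varepsilon2Q(z-\bar X_1)$, which is a Borel function of $\bar X_1$. Steering to $z_\varepsilon$ with least energy is an optimal control. Comparison with $z=p$ gives $H(z_\varepsilon)\to0$ and $Q(z_\varepsilon-\bar X_1)\le Q(p-\bar X_1)$. Thus, almost surely, $z_\varepsilon$ stays bounded and its limit points lie in $\M\setminus\{q\}$. So $z_\varepsilon\to p$ and $\nu^\star=\delta_p$. Finally,
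\[
\frac{W_2(\bar\rho_1,\delta_p)}{W_2(\bar\rho_1,\delta_q)}\ge\frac{R-\eta}{1+\eta},
\]
and the right side can be made arbitrarily close to $\kappa$.

\textbf{2. The finiteness condition.} Let $d=1$, $b^\star=0$ and $H(x)=\frac12(x+x^3)^2$. Let $\rho_0$ have density $3x^{-4}$ on $[1,\infty)$. Its second moment is finite, and $\bar H=\infty$. Take a constant weight $\lambda\ge1$. Since $H$ is convex, the optimal control from $x$ is the constant $z-x$, where $z$ is the zero of the increasing function $z\mapsto H'(z)-\lambda(x-z)$. If $x\ge2\lambda^{1/4}$, then $H'(x/2)\ge3(x/2)^5>\lambda x/2$, so $z<x/2$. Therefore
\[
\E\,\cE(a)\ge\int_{2\lambda^{1/4}}^\infty\frac{\lambda x^2}{8}\cdot3x^{-4}\dd x=\frac3{16}\lambda^{3/4},
\]
which tends to infinity with $\lambda$.
\end{proof}

\end{document}
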